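\documentclass{article}
\usepackage{amsmath,amssymb,a4wide}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\SF}{{\mathcal S}}
\newcommand{\RV}{{\mathcal R}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\tod}{\overset{d}{\to}}
\newcommand{\toP}{\overset{P}{\to}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\head}[1]{\par\vspace{0.4cm}\noindent{\bf #1}}
\newcommand{\pf}{\par\vspace{0.2cm}\noindent{\bf Proof.} }

\begin{document}

\begin{center}
{\bf Norming Constants in the Central Limit Problem with Exchangeable Summands}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We ask which constants $b_n\to\infty$ can norm the centered sums of an infinite exchangeable sequence to a nondegenerate limit $F$. Nothing else is assumed about the summands. To $F$ we attach a tail index in $[0,2]$. First, for $0<\alpha\le2$, the constants that produce a limit of index at least $\alpha$ are shown to be exactly those that produce, for some exchangeable sequence, the symmetric $\alpha$-stable law. They are the regularly varying sequences of index $1$, and the sequences which, for every $p\in(0,\alpha)$, are asymptotic to the $L^p$ norms of the sums of an exchangeable sequence. Next, up to bounded factors, we describe all norming sequences explicitly and, when the index of $F$ is neither $1$ nor $2$, all compatible pairs of tails and norming sequences. Finally, the Klass--Teicher theorem on normal limits is extended. If $F$ is in the domain of partial attraction of the normal law, then $b_n$ varies regularly with index $1/2$ or $1$. If moreover $\liminf_{x\to\infty}xF([-x,x]^c)=0$, necessary and sufficient conditions for convergence are given. Both hypotheses are sharp as conditions on the order of the tail.

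\vspace{0.3cm}\noindent{\bf AMS classification:} 60F05, 60G09, 60E07
\end{abstract}

\head{1. Motivation and plan of the paper.} Let $X=(X_i)_{i\ge1}$ be an exchangeable sequence of real random variables (r.v.'s), put $S_n(X):=X_1+\dots+X_n$, and suppose that
\begin{equation}\label{conv}
\frac{S_n(X)-a_n}{b_n}\tod T,\qquad 0<b_n\to\infty,
\end{equation}
where $T$ has a nondegenerate law $F$. For independent and identically distributed (i.i.d.) summands, $F$ must be stable and $b_n$ must vary regularly with the matching index. For exchangeable summands every $F$ occurs: take $X_i=T$ and $b_n=n$. The central limit problem therefore consists in finding which norming constants are possible, which limits they can accompany, and when \eqref{conv} holds.

After Blum, Chernoff, Rosenblatt and Teicher \cite{BCRT} had treated finite variances, Klass and Teicher \cite{KT} settled the case of a normal $F$. They proved that $b_n$ varies regularly with index $1/2$ or $1$, and gave necessary and sufficient conditions. Fortini, Ladelli and Regazzini \cite{FLR1} approached that case through arrays. Mixtures of normal laws are studied by Jiang and Hahn \cite[Theorem 2.1]{JH} and in \cite[Theorem 9]{FLR2}, under the added hypothesis that the largest summand is negligible. Certain mixtures of stable laws are studied in \cite[Theorems 10--11]{FLR2}, under the hypothesis that the conditional tails converge to stable L\'evy measures. Degenerate limits are treated in \cite{FLR2}, and with random centering in \cite{BKS}. The obstacle to a general theory, stressed in \cite{FLR2}, is that $F$ does not determine its representation as a mixture.

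We get around this obstacle by fixing the constants $b_n$ and varying the sequence $X$. The symmetric limits attainable with given constants form a convolution semigroup, and we prove that it is weakly closed (Theorem 1). This gives the main result, Theorem 2: if $F$ has tail index $\alpha>0$, the {\em same} constants norm another exchangeable sequence to the symmetric $\alpha$-stable law, and all such constants can be described exactly by $L^p$ norms. Theorem 3 shows that, up to bounded factors, the only restrictions valid for all $F$ are that $b_n/\sqrt n$ be almost increasing and $b_{2n}/b_n$ bounded. In particular the norming constants need not behave like powers even along subsequences, contrary to Theorem 2 of \cite{FLR2}. Theorem 4 matches tails with constants, up to bounded factors, for indices other than $1$ and $2$. Theorem 5 removes the negligibility hypothesis of \cite{JH,FLR2} under sharp tail conditions on $F$. It gives the exchangeable domain of attraction of, among others, every nondegenerate law with finite variance.

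Section 2 fixes notation and recalls the tools. Section 3 deals with the norming constants, and Section 4 with the convergence criterion. Section 5 lists the cases left open.

\head{2. Methodological preliminaries.} By de Finetti's theorem the $X_i$ are i.i.d. given a random law $p^*$. Throughout, $b=(b_n)$ is positive and tends to infinity, and
\[
r_n:=b_n/\sqrt n .
\]
We write $b\in\RV_H$ if $b_{[nt]}/b_n\to t^H$ for all $t>0$. The letter $C$ denotes constants that may change from line to line. Positive functions are {\em comparable}, $f\asymp g$, if $f/g$ and $g/f$ are bounded. A function $f$ is {\em almost increasing} if $f(x)\le Cf(y)$ for $x\le y$. We put $\|U\|_p:=(E|U|^p)^{1/p}$ for all $p>0$. The law with characteristic function (c.f.) $e^{-|t|^\alpha}$ is $\Sigma_\alpha$, and $N$ is a standard normal r.v. independent of everything else.

We say that $b$ is {\em norming for} $F$ if \eqref{conv} holds for some exchangeable $X$ and some $(a_n)$. Let $\SF(b)$ be the set of symmetric laws, $\delta_0$ included, that are limits of $S_n(X)/b_n$ for some exchangeable $X$. A sum of independent exchangeable sequences is exchangeable. Hence $\SF(b)$ is closed under convolution, and it contains the symmetrization $F^s$ of every $F$ for which $b$ is norming. It is also closed under multiplication by an independent r.v.

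Put $\bar F(x):=F([-x,x]^c)$. For $0<\alpha<2$ consider the condition
\begin{equation}\tag{$T_\alpha$}
x^\alpha\bar F(x)\ \text{ is positive and almost increasing on }[1,\infty).
\end{equation}
The {\em index} $\ind F$ is the infimum of the $\alpha$ for which $(T_\alpha)$ holds, and is $2$ if there is none. It is a truncated Matuszewska index; see \cite[Chapter 2]{BGT}. If $\bar F$ varies regularly with exponent $-\kappa$, then $\ind F=\min(\kappa,2)$. Also $\ind\Sigma_\alpha=\alpha$. The symmetrization inequalities give $\frac12\bar F(2x)\le\overline{F^s}(x)\le2\bar F(x/2)$ for large $x$, so $F$ and $F^s$ satisfy the same conditions $(T_\alpha)$.

\head{Lemma 1.} {\em Let $F$ be nondegenerate and $Q(x):=\int\min(1,y^2/x^2)F(dy)$. Then $(T_\alpha)$ holds if and only if $x^\alpha Q(x)$ is almost increasing on $[1,\infty)$. Moreover, $\ind F=2$ if and only if $\liminf_{x\to\infty}\bar F(x)/Q(x)=0$.}

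\vspace{0.2cm}
The last condition is L\'evy's criterion \cite{Levy} for $F$ to be in the domain of partial attraction of the normal law.

\pf We have $\bar F\le Q$ and $U(x):=x^2Q(x)=2\int_0^xy\bar F(y)dy$. Under $(T_\alpha)$, $\bar F(y)\le C(x/y)^\alpha\bar F(x)$ for $0<y\le x$ and $x\ge1$. Integration gives $Q\asymp\bar F$. Conversely, if $x^\alpha Q(x)$ is almost increasing, there is $\lambda>1$ with $U(\lambda x)\ge2U(x)$ for all $x\ge1$. Then $U(x)\le U(\lambda x)-U(x)\le\lambda^2x^2\bar F(x)$, and again $Q\asymp\bar F$. Finally, $xU'/U=2\bar F/Q$ almost everywhere. If this has a positive lower limit, then $x^{2-\delta}Q(x)$ is eventually increasing for some small $\delta>0$. $\blacksquare$

Two constructions will be used repeatedly. The first is the classical link between stable laws and $L^p$ spaces \cite{BDK}. The second is a standard instance of relative stability.

\head{Example 1.} Let $0<p\le2$, and let $Y$ be exchangeable with $\|Y_1\|_p<\infty$. The c.f.'s $\exp(-E|\sum_jt_jY_j|^p)$ define an exchangeable symmetric $p$-stable sequence $X$, and $S_n(X)\eqd\|S_n(Y)\|_p\,\zeta$ with $\zeta$ of law $\Sigma_p$. Hence $b_n\sim\|S_n(Y)\|_p$ implies $\Sigma_p\in\SF(b)$. $\blacksquare$

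\head{Example 2.} Let $w$ be Lipschitz on $[0,\infty)$ with $w(0)=0$, $w'\ge-1/2$ and $w'(s)\to0$. Put $\ell(t):=e^{w(\log t)}$. We construct an i.i.d. sequence $\xi$ with
\begin{equation}\label{relstab}
S_n(\xi)/(n\ell(n))\toP1 .
\end{equation}
Define $\Lambda$ on $[1,\infty)$ by $\Lambda(t\ell(t))=\ell(t)$, so that $x\Lambda'(x)/\Lambda(x)\to0$. Let $\rho$ be the finite measure with density $\Lambda'(x)^+/x$ at $x$ and $\Lambda'(x)^-/x$ at $-x$, for $x>1$. Let $\xi_1-1$ be compound Poisson with L\'evy measure $\rho$. Then
\[
1+\int_{|x|\le y}x\,\rho(dx)=\Lambda(y),\qquad\int\min(1,x^2/y^2)\rho(dx)=o(\Lambda(y)/y),
\]
the second relation by Karamata's theorem. At $y=n\ell(n)$ we have $n\Lambda(y)/y=1$, and \eqref{relstab} follows. If $w'\ge0$, then $\xi_i>0$. Replacing each $\xi_i$ by a Poisson r.v. with mean $\xi_i$, we then obtain \eqref{relstab} with nonnegative integer summands.

By Karamata's representation, every $b\in\RV_1$ satisfies $b_n\sim cn\ell(n)$ for such an $\ell$. Taking $X_i=cT\xi_i$, with $T$ independent of $\xi$, we see that {\em every $b\in\RV_1$ is norming for every law}, with $a_n=0$. $\blacksquare$

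\vspace{0.2cm}
The next lemma is the Skorokhod representation method of \cite{FLR1,FLR2}, in the form we need. Put
\[
\gamma_n:=\frac n{b_n}\int_{|x|\le b_n}x\,p^*(dx)-\frac{a_n}{b_n},\qquad
\sigma_n^2:=\frac n{b_n^2}\Big[\int_{|x|\le b_n}x^2p^*(dx)-\Big(\int_{|x|\le b_n}x\,p^*(dx)\Big)^2\Big],
\]
and consider the negligibility condition
\begin{equation}\label{negl}
n\,p^*([-\epsilon b_n,\epsilon b_n]^c)\toP0\qquad\text{for every }\epsilon>0 .
\end{equation}
Given a random infinitely divisible law $\pi$, let $\sigma^2$ be its Gaussian variance and $\nu$ its L\'evy measure. Let $(Z_t)$ be, conditionally on $\pi$, a L\'evy process with $Z_1$ of law $\pi$.

\head{Lemma 2.} {\em Under \eqref{conv}, every subsequence has a further subsequence $(n')$ for which there is a random infinitely divisible $\pi$ with
\[
\frac{S_{[n't]}(X)-[n't]a_{n'}/n'}{b_{n'}}\tod Z_t\qquad(t>0).
\]
If $\nu=0$ a.s., then \eqref{negl} holds along $(n')$ and $(\gamma_{n'},\sigma^2_{n'})\tod(\gamma,\sigma^2)$, where $\gamma$ is the mean of $\pi$.}

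\pf Let $\pi_n$ be the conditional law of the left side of \eqref{conv} given $p^*$. The mean measures $E\pi_n$ are tight, so the random measures $\pi_n$ are tight. Choose $(n')$ so that $(p^*,\pi_{n'})$ converges in law, and pass to a.s. convergent versions $(\hat p_{n'},\hat\pi_{n'})\to(\hat p,\pi)$. At almost every sample point, $\hat\pi_{n'}$ is the law of a centered row sum of a null array with i.i.d. rows. So $\pi$ is infinitely divisible, and the sums of $[n't]$ centered terms converge to $\pi^{*t}$. Take expectations. The last assertion is the classical normal convergence criterion \cite{Loeve}, applied at each sample point. $\blacksquare$

Suppose that $b$ is norming for a nondegenerate law. Apply Lemma 2, with $a_n=0$, to a nondegenerate element of $\SF(b)$. By convergence of types, every subsequence has a further subsequence along which
\[
b_{[n't]}/b_{n'}\to\beta(t)\in(0,\infty)\qquad(t>0).
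\]
We call such a limit $\beta$ a {\em tangent} of $b$. For every tangent $\beta$ and {\em every} $G\in\SF(b)$, one more extraction gives a $\pi$ such that
\begin{equation}\label{tangent}
Z_t\eqd\beta(t)Z_1\quad(t>0),\qquad Z_1\text{ has law }G .
\end{equation}
We shall also use two facts valid for any $\pi$:
\begin{equation}\label{small}
Z_t/\sqrt t\tod\sigma N\qquad(t\downarrow0),
\end{equation}
\begin{equation}\label{jump}
P(|Z_t|>\epsilon)\ge\frac t4E\big(1-e^{-2\bar\nu(2\epsilon)}\big)\qquad(0<t\le1),
\end{equation}
where $\bar\nu(x):=\nu([-x,x]^c)$. The first follows from the L\'evy--Khintchine formula. For the second, let $\tilde Z$ be the difference of two conditionally independent copies of $Z$. Reversing the sign of its first jump of size greater than $2\epsilon$ preserves its law. Hence
\[
2P(|Z_t|>\epsilon)\ge P(|\tilde Z_t|>2\epsilon)\ge\tfrac12E\big(1-e^{-2t\bar\nu(2\epsilon)}\big),
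\]
and concavity in $t$ gives \eqref{jump}.

\head{3. Norming constants for sums of exchangeable r.v.'s.} This section treats two problems: (I) to characterize the norming sequences; (II) to decide which of them are compatible with a given tail of the limit. We begin with a truncation that changes the first $m$ summands little and leaves a sequence whose sums grow like $\sqrt n$.

\head{Lemma 3.} {\em Let $(S_n(X)/b_n)$ be tight and $0<\eta<1/4$. There is $K$ such that for every $m$ one can define, jointly with $X$, an exchangeable $X^\circ$ satisfying}
\begin{align}
&ES_n(X^\circ)^2\le K^2b_m^2\,n/m&&(n\ge1),\label{t1}\\
&P(X_i^\circ\ne X_i\text{ for some }i\le m)\le4\eta,\label{t2}\\
&P(|S_n(X^\circ)|>x)\le(1-\eta)^{-1}P(|S_n(X)|>x)+n/m&&(n\le m,\ x>0).\label{t3}
\end{align}

\pf There is $\delta>0$ such that, for all $m$ and all i.i.d. $\xi$ with $P(|S_m(\xi)|>\delta)\le\delta$,
\[
mE\min(1,\xi_1^2)\le\eta,\qquad m\,|E(\xi_1;|\xi_1|\le1)|\le\eta .
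\]
Indeed, suppose that c.f.'s $\phi_k$ satisfy $\phi_k^{m_k}\to1$ uniformly on $[0,1]$. Taking continuous logarithms gives $m_k(1-\phi_k)\to0$ uniformly there. Integrate the real part and use
\begin{equation}\label{sinc}
1-\frac{\sin x}x\ge\frac17\min(1,x^2).
\end{equation}
This shows that the first quantity above tends to zero. So does the second, as one sees from the imaginary part at $1$, since $|\sin x-x1_{\{|x|\le1\}}|\le\min(1,x^2)$.

Choose $K$ with $P(|S_m(X)|>\delta Kb_m)\le\delta\eta$ for all $m$, and put $B:=Kb_m$. By Markov's inequality, outside a $p^*$-measurable event of probability at most $\eta$,
\begin{equation}\label{good}
p^*([-B,B]^c)\le\frac\eta m,\qquad\int_{|x|\le B}x^2p^*(dx)\le\frac{\eta B^2}m,\qquad\Big|\int_{|x|\le B}x\,p^*(dx)\Big|\le\frac{\eta B}m .
\end{equation}
Where \eqref{good} fails, put $X^\circ=0$. Elsewhere put $X^\circ=X'+X''$, defined as follows. The sequence $X'$ is obtained by replacing each $X_i\notin[-B,B]$ with a fresh draw from $p^*$ conditioned on $[-B,B]$. Its conditional mean $\mu$ satisfies $|\mu|\le4\eta B/(3m)$. Given $p^*$, the $X_i''$ are i.i.d. and independent of $X'$. They equal $-B\operatorname{sgn}\mu$ with probability $|\mu|/B$, and $0$ otherwise.

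Given $p^*$, the $X_i^\circ$ are centered, with variance at most $8\eta B^2/(3m)\le B^2/m$. This gives \eqref{t1}, and a union bound gives \eqref{t2}. For $n\le m$, the conditional law of $(X_1',\dots,X_n')$ is at most $(1-\eta/m)^{-n}\le(1-\eta)^{-1}$ times that of $(X_1,\dots,X_n)$. This gives \eqref{t3}. $\blacksquare$

\head{Lemma 4.} {\em Let $b$ be norming for a nondegenerate law. Then $r_n$ is almost increasing, $b_{2n}/b_n$ is bounded, and
\begin{equation}\label{cont}
b_m/b_n\to1\qquad\text{as }n\to\infty,\ m/n\to1 .
\end{equation}
Moreover, either $r_n\to\infty$, or $r_n$ has a finite positive limit and $\SF(b)$ is the set of all laws of products $\sigma N$ with random $\sigma\ge0$.}

\pf After symmetrization, $S_n/b_n:=S_n(X)/b_n$ has a nondegenerate symmetric limit. So there is $\epsilon\in(0,1)$ with $P(|S_n|>\epsilon b_n)\ge\epsilon$ for large $n$. For such $n$ and $m\ge n$, Lemma 3 with $\eta=\epsilon/8$ and Chebyshev's inequality give
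\[
\epsilon\le\frac\epsilon2+\frac{K^2r_m^2}{\epsilon^2r_n^2}.
\]
Thus $r_n$ is almost increasing. Since $S_{2n}/b_n$ is tight, $b_{2n}/b_n$ is bounded. If $n<m$ and $m/n\to1$, then $b_{m-n}/b_m\le C\sqrt{(m-n)/m}\to0$. So $(S_m-S_n)/b_m\toP0$, and convergence of types gives \eqref{cont}.

If $r_n$ does not tend to infinity, it is bounded above and away from zero. Let $X$ be any exchangeable sequence with $S_n/b_n$ tight. Letting $m\to\infty$ in \eqref{good}, and then $\eta\to0$, shows that $\sigma^2:=\int x^2p^*(dx)$ is a.s. finite. As $S_n/n\toP0$, the mean of $p^*$ is zero, so $S_n/\sqrt n\tod\sigma N$. By convergence of types $r_n$ converges. Every product $\sigma N$ arises from a conditionally Gaussian sequence. $\blacksquare$

The first two assertions imply that, for some $D>0$,
\begin{equation}\label{poly}
b_m/b_n\le C(m/n)^D\qquad(m\ge n).
\end{equation}

\head{3.1 Splicing exchangeable sequences.} We now cut from an exchangeable sequence a piece that acts only over a prescribed range of $n$. Such pieces will be joined at random places, so that any given $n$ is unlikely to lie near a joint. Distances must be measured by the growth of $r_n$, since this is the rate at which earlier pieces fade.

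Assume that $b$ is norming for a nondegenerate law and $r_n\to\infty$. Put
\[
s(n):=\big[\log_2\max_{k\le n}(r_k/r_1)\big],\qquad n_j:=\min\{n:s(n)\ge j\}\quad(j\ge0).
\]
Thus $s(n)\ge j$ if and only if $n\ge n_j$. By Lemma 4, $r_n\asymp2^{s(n)}$ and $r_{n_j}\asymp2^j$. Together with \eqref{poly} this gives
\begin{equation}\label{scale}
\frac{r_n}{r_{n_j}}\asymp2^{s(n)-j},\qquad\min\Big(\frac n{n_j},\frac{n_j}n\Big)\le C2^{-|s(n)-j|/D}.
\end{equation}
Let $d(F,G)$ be the infimum of $E\min(1,|U-V|)$ over all couplings of $F$ and $G$. It metrizes weak convergence, is convex, and is subadditive under convolution.

\head{Lemma 5.} {\em Let $b$ be as above, $G\in\SF(b)$ and $0<\epsilon\le1$. There are exchangeable sequences $X^{ij}$ with $P(X_1^{ij}\ne0)\le1/n_i$, a summable function $\omega:{\mathbb Z}\to[0,\infty)$, and integers $i(L)\ge0$, with the following property. Let $L,n\in\NN$ and $i(L)\le i<j\le i+L$, and put
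\[
s:=s(n),\qquad\chi:=1_{\{i\le s<j\}},\qquad\Delta:=\epsilon\chi+\omega(s-i)+\omega(s-j).
\]
{\rm(a)} The law of $S_n(X^{ij})/b_n$ is within $d$-distance $\Delta$ of $\chi G+(1-\chi)\delta_0$.

\noindent{\rm(b)} If $0<p<q\le2$, $\int|x|^pG(dx)=1$ and \eqref{poly} holds with $D=1/q$, one can also arrange that
\[
\big|\,b_n^{-p}E|S_n(X^{ij})|^p-\chi\,\big|\le\Delta .
\]}

It is essential that $\omega$ does not depend on $L$.

\pf Let $S_n(X)/b_n$ converge to $G$, and fix $\eta<\epsilon/5$. Put $l:=n_i$ and $m:=n_j$, and take $K$ and $X^\circ$ from Lemma 3. With independent Bernoulli r.v.'s $\xi_k$ of mean $1/l$, define
\[
X_k^{ij}:=\xi_k\,(X^\circ_{(k-1)l+1}+\dots+X^\circ_{kl}).
\]
This sequence is exchangeable, and $S_n(X^{ij})\eqd S_\tau(X^\circ)$, where $\tau/l$ is an independent binomial r.v. with parameters $n$ and $1/l$. Note that $E\tau=n$ and $\operatorname{Var}(\tau/n)\le l/n$. By \eqref{t1},
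\begin{equation}\label{above}
\|S_n(X^{ij})\|_2/b_n\le Kr_m/r_n .
\end{equation}

(a) If $s<i$, the distance is at most $P(\tau\ne0)\le n/l$. If $s\ge j$, it is at most $Kr_m/r_n$. By \eqref{scale}, these bounds decay geometrically in $i-s$ and $s-j$ respectively.

Let now $i+R\le s\le j-R$. For large $R$, \eqref{scale} makes $l/n$ and $n/m$ small. So, with probability close to one, $\tau/n$ is close to $1$ and $\tau\le m$. By \eqref{cont} and \eqref{t2}, the distance is at most $5\eta<\epsilon$ once $R$ and $i$ are large. The remaining values of $s$ are covered by taking $\omega\ge1$ on $[-R,R]$.

(b) Choose $A_0$ with $\int\min(|x|,A_0)^pG(dx)>1-\epsilon/4$, and require also $4\eta A_0^p<\epsilon/4$. Put $g(k):=E|S_k(X^\circ)|^p$, and let $l\le k\le m$. For large $i$, \eqref{t2} gives $g(k)\ge(1-\epsilon/2)b_k^p$.

For an upper bound put $v(x):=K^2b_m^2k/(mx^2)$. By \eqref{t1} and \eqref{t3},
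\[
P(|S_k(X^\circ)|>x)\le\min\Big\{\frac{P(|S_k(X)|>x)}{1-\eta},v(x)\Big\}+\min\Big\{\frac km,v(x)\Big\}.
\]
Integrate against $px^{p-1}dx$, splitting the first term at $x=Ab_k$. This yields
\[
\frac{g(k)}{b_k^p}\le\frac{E\min(|S_k(X)|/b_k,A)^p}{1-\eta}+\frac{pK^2}{2-p}\Big(\frac{r_m}{r_k}\Big)^2A^{p-2}+\frac{2K^p}{2-p}\,\frac km\Big(\frac{b_m}{b_k}\Big)^p .
\]
We have $r_m/r_k\le C2^L$. So we may choose $A=A(L)$, and then $i(L)$, so that the first two terms add up to at most $1+2\eta$. Hence
\begin{equation}\label{gk}
|g(k)/b_k^p-1|\le\epsilon/2+C(k/m)^{1-p/q}\qquad(l\le k\le m).
\end{equation}
Here and below $C$ does not depend on $L,i,j$. Using \eqref{t1} for $k>m$, we get $g(k)\le Cb_k^p$ for all $k\ge l$. Also $b_k^p\le C\max(1,k/n)b_n^p$ for all $k$ and $n$.

Now $E|S_n(X^{ij})|^p=Eg(\tau)$, and $\tau$ is either $0$ or at least $l$. If $s<i$, then
\[
Eg(\tau)\le Cb_l^pE(\tau/l)\le C(n/l)^{1-p/q}b_n^p .
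\]
If $s\ge j$, then $Eg(\tau)\le(Kr_m/r_n)^pb_n^p$ by \eqref{above}. Both bounds again decay geometrically. If $i\le s<j$, then $g(\tau)/b_n^p\le C\max(1,\tau/n)$, which is bounded in $L^2$ because $l\le n$. So $Eg(\tau)/b_n^p\le C$. By this uniform integrability, \eqref{gk} and \eqref{cont}, the ratio is within $\epsilon$ of $1$ when $i+R\le s\le j-R$, for a large $R$ independent of $L$. Enlarging $\omega$ on $[-R,R]$ completes the proof. $\blacksquare$

\head{Theorem 1.} {\em Let $b$ be norming for a nondegenerate law.

\noindent{\rm(a)} The set $\SF(b)$ is closed under weak convergence.

\noindent{\rm(b)} Let $0<p<q\le2$. Suppose that $\SF(b)$ contains a nondegenerate law with finite $p$-th absolute moment, and that \eqref{poly} holds with $D=1/q$. Then $b_n\sim\|S_n(Y)\|_p$ for some exchangeable $Y$ with $\|Y_1\|_p<\infty$.}

\pf Suppose first that $r_n$ has a finite limit. Then (a) follows from Lemma 4, because tightness of $\sigma_hN$ implies tightness of $\sigma_h$. For (b), take $Y$ i.i.d. Gaussian. So assume $r_n\to\infty$.

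For (a), let $G_h\in\SF(b)$ converge to $G$. For (b), let all $G_h$ equal the given law, rescaled to have $p$-th absolute moment $1$. Lemma 5, applied to $G_h$ with $\epsilon=1/h$, gives sequences $X^{ij,h}$, functions $\omega_h$ and thresholds $i_h(L)$. Choose nondecreasing positive integers $L_h\ge2^h\sum_s\omega_h(s)$.

Starting at $i_1(2L_2)$, lay out consecutive intervals of integers $I_1,I_2,\dots$ in finite nonempty batches. The intervals of batch $h$ have $L_h$ elements, and that batch continues until it has passed $i_{h+1}(2L_{h+2})$. Let $h(k)$ be the batch of $I_k$. Let the $J_k$ be independent, with $J_k$ uniform on $I_k$. For $h=h(k)$ we have
\[
i_h(2L_{h+1})\le J_k<J_{k+1}\le J_k+2L_{h+1}.
\]
So, given $(J_k)$, Lemma 5 applies to $X^{(k)}:=X^{J_kJ_{k+1},h(k)}$. We take these sequences conditionally independent. Put
\[
\Omega(s):=\sum_kE\big[\omega_{h(k)}(s-J_k)+\omega_{h(k)}(s-J_{k+1})\big].
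\]
The intervals are disjoint, and for $h(k)=h$ the point probabilities of $J_k$ and $J_{k+1}$ are at most $1/L_h$. So batch $h$ contributes at most $2^{1-h}$ to $\Omega(s)$. Since the batch is finite, its contribution tends to $0$ as $s\to\infty$. Therefore $\Omega\le2$ and $\Omega(s)\to0$. For large $s$ there is exactly one index $k_s$ with $J_{k_s}\le s<J_{k_s+1}$, and $h_s:=h(k_s)$ tends to infinity uniformly.

(a) Put $X:=\sum_kX^{(k)}$. By \eqref{scale}, $\sum_i1/n_i<\infty$, so each coordinate is a.s. a finite sum. The sequence $X$ is exchangeable. With $s=s(n)$, Lemma 5(a) shows that the distance from the law of $S_n(X)/b_n$ to $G$ is at most
\[
E\big[1/h_s+d(G_{h_s},G)\big]+\Omega(s),
\]
which tends to $0$.

(b) Choose $k$ independently with probability $2^{-k}$, and put $Y:=2^{k/p}X^{(k)}$. Then $Y$ is exchangeable and $E|S_n(Y)|^p=\sum_kE|S_n(X^{(k)})|^p$. By Lemma 5(b) this is finite for every $n$. For large $n$, its ratio to $b_n^p$ differs from $1$ by at most $E(1/h_s)+\Omega(s)$. $\blacksquare$

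\head{3.2 Reduction to stable limits.} We next apply a limit theorem for independent summands inside $\SF(b)$, in order to lighten the tail of the limit. The scales are chosen as one chooses P\'olya peaks \cite[Section 2.5]{BGT}. The idea of finding a stable element in a class closed under scaling, convolution and limits appears, for random measures, in Aldous \cite{Aldous}.

\head{Lemma 6.} {\em Let $b$ be norming for a nondegenerate $F$ that fails $(T_q)$, where $0<q<2$. Then there are $G_k\in\SF(b)$ converging to a nondegenerate $G\in\SF(b)$, and $\lambda_k\to\infty$, such that}
\[
\bar G(\lambda)\le2\lambda^{-q}\quad(\lambda\ge1),\qquad\lambda_k^q\,\bar G_k(\lambda_k)\to0 .
\]

\pf Replace $F$ by $F^s\in\SF(b)$. By Lemma 1 there are $1\le x_k<y_k$ with
\[
y_k^qQ(y_k)/(x_k^qQ(x_k))\to0 .
\]
Moving $x_k$ to the right, we may assume that it maximizes $x^qQ(x)$ on $[x_k,y_k]$. Since $x^2Q(x)$ is nondecreasing, $\lambda_k:=y_k/x_k\to\infty$.

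Let $m_k:=\lceil1/Q(x_k)\rceil$. Let $G_k\in\SF(b)$ be the law of the sum of $m_k$ independent r.v.'s of law $F$, divided by $x_k$. Truncation at $\lambda x_k$ and Chebyshev's inequality give
\[
\bar G_k(\lambda)\le m_kQ(\lambda x_k)\le2Q(\lambda x_k)/Q(x_k).
\]
This is at most $2\lambda^{-q}$ for $1\le\lambda\le\lambda_k$, and is $o(\lambda_k^{-q})$ at $\lambda=\lambda_k$. So a subsequence converges to a symmetric $G$ with the stated tail, and $G\in\SF(b)$ by Theorem 1(a).

If $G$ were $\delta_0$, the c.f. $\phi$ of $F$ would satisfy $m_k(1-\phi(t/x_k))\to0$ uniformly on $[0,1]$. By \eqref{sinc} this would give $m_kQ(x_k)\to0$, which is false. $\blacksquare$

The following lemma says that once the conditional mean becomes visible on the scale $b_n$, it takes over permanently.

\head{Lemma 7.} {\em Suppose that $\SF(b)$ contains a nondegenerate law with finite absolute moment of order $p\in(0,2]$, and that $b\notin\RV_1$. Then $\limsup_nb_{mn}/b_n\le4m^{1/p}$ for every $m\in\NN$. If $p=2$, then $b\in\RV_{1/2}$.}

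\pf By \eqref{cont}, $b\in\RV_H$ as soon as $b_{mn}/b_n\to m^H$ for all $m\in\NN$. Let $\beta$ be a tangent, and take $Z$ as in \eqref{tangent}, scaled so that $\|Z_1\|_p=1$. Then $\beta(m)=\|Z_m\|_p$. For $p\le1$, subadditivity gives $\beta(m)^p\le m$, and we are done.

Let $p>1$, and put $\mu:=E(Z_1\mid\pi)$ and $\theta:=\|\mu\|_p$. The von Bahr--Esseen inequality \cite{vBE} states that $E|\sum\xi_i|^p\le2\sum E|\xi_i|^p$ for independent centered r.v.'s. Applied conditionally, it gives $\|Z_m-m\mu\|_p\le4m^{1/p}$. With Jensen's inequality we get
\begin{equation}\label{theta}
\theta m\le\beta(m)\le\theta m+4m^{1/p}\qquad(m\in\NN).
\end{equation}
If $p=2$ and $\theta=0$, then $\beta(m)=\sqrt m$. It therefore suffices to prove that $b\in\RV_1$ whenever some tangent has $\theta>0$.

Fix an integer $M$ with $4M^{1/p-1}\le1/8$, and put $\rho_n:=b_{Mn}/(Mb_n)$. By \eqref{theta}, any tangent with $\beta(M)\ge M/2$ satisfies
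\[
\theta\ge\frac38,\qquad\frac{\beta(M^2)}{M\beta(M)}\ge\frac\theta{\theta+1/8}\ge\frac34 .
\]
Consequently, for all large $n$, $\rho_n\ge1/2$ implies $\rho_{Mn}\ge1/2$. If one tangent has $\theta>0$, then $\beta(Mm)/(M\beta(m))\to1$, so $\rho_n\ge1/2$ for arbitrarily large $n$. There is thus a progression $u_k=M^ku_0$ with $\rho_{u_k}\ge1/2$ for all $k$. Every tangent taken along it has $\theta\ge3/8$.

Fix $m$ and a large integer $R$. Every large $n$ lies in $[tu_k,(t+1)u_k)$ for some $k$ and some integer $t\in[R,MR)$. By \eqref{theta}, all limit points of $b_{mtu_k}/b_{tu_k}$ as $k\to\infty$ are of the form $m(1+O(R^{1/p-1}))$. By \eqref{cont}, $b_{mn}/b_n$ eventually differs from this ratio by a factor that is arbitrarily close to $1$ when $R$ is large. Hence $b_{mn}/b_n\to m$. $\blacksquare$

For $0<\alpha\le2$ consider the growth condition
\begin{equation}\tag{$G_\alpha$}
r_n\text{ is almost increasing, and }\ \sup_{m\in\NN}\ m^{-1/\alpha}\limsup_{n\to\infty}\frac{b_{mn}}{b_n}<\infty .
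\end{equation}
It implies \eqref{poly} with $D=1/q$ for every $q<\alpha$. To see this, choose $M$ such that $b_{Mn}\le M^{1/q}b_n$ for large $n$, and iterate. We can now solve problem (I) for limits of positive index.

\head{Theorem 2.} {\em Let $0<\alpha\le2$ and $0<b_n\to\infty$. The following are equivalent.

\noindent{\rm(i)} $b$ is norming for some nondegenerate law $F$ with $\ind F\ge\alpha$.

\noindent{\rm(ii)} There is an exchangeable $X$ such that $S_n(X)/b_n$ converges in law to $\Sigma_\alpha$.

\noindent{\rm(iii)} Either $b\in\RV_1$, or for every $p\in(0,\alpha)$ there is an exchangeable $Y$ with $\|Y_1\|_p<\infty$ and
\[
b_n\sim\|Y_1+\dots+Y_n\|_p .
\]
In that case $b\in\RV_1$ or $(G_\alpha)$ holds. If $\alpha=2$, then $b\in\RV_1\cup\RV_{1/2}$.}

\pf Since $\ind\Sigma_\alpha=\alpha$, (ii) implies (i).

Assume (iii). If $b\in\RV_1$, Example 2 gives (ii). Otherwise $\Sigma_p\in\SF(b)$ for all $p<\alpha$ by Example 1, and Theorem 1(a) gives $\Sigma_\alpha\in\SF(b)$.

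Assume (i) and $b\notin\RV_1$. Let $0<p<q<\alpha$. Then $F$ fails $(T_q)$, so by Lemma 6 the set $\SF(b)$ contains a nondegenerate law with finite $p$-th absolute moment. Applying Lemma 7 and letting $p\uparrow\alpha$, we get
\begin{equation}\label{four}
\limsup_nb_{mn}/b_n\le4m^{1/\alpha}\qquad(m\in\NN).
\end{equation}
With Lemma 4 this proves $(G_\alpha)$. Hence \eqref{poly} holds with $D=1/q$, and Theorem 1(b) gives (iii).

For $\alpha=2$, apply Lemma 7 to $\Sigma_2\in\SF(b)$ with $p=2$. $\blacksquare$

No limit theorem is required of the sequence $Y$ in (iii). By de Finetti's theorem, the second alternative says only that $b_n^p$ is asymptotic to a mixture of $p$-th absolute moments of ordinary random walks. By Lemma 1, the last assertion extends the dichotomy of \cite{KT} from the normal law to its whole domain of partial attraction.

\head{3.3 Orders of magnitude.} If bounded factors are ignored, the description becomes elementary. We use the following standard fact. Let $\varphi>0$ on $(0,\infty)$ satisfy $\varphi(0+)=0$ and $\varphi(z')\le C\max(1,z'/z)\varphi(z)$ for all $z,z'$. Then its least concave majorant is at most $2C\varphi$. The integral representation of that majorant gives $A\ge0$ and a measure $M$ with
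\begin{equation}\label{concave}
\varphi(z)\asymp Az+\int_{(0,\infty)}\min(1,z/y)\,M(dy).
\end{equation}
The second step of the next proof adapts the way Orlicz sequence spaces are realized in $L^p$ by independent or exchangeable r.v.'s \cite{BD,DC}.

\head{Theorem 3.} {\em{\rm(a)} A sequence $b$ is comparable to a sequence that is norming for some nondegenerate law if and only if $b_n/\sqrt n$ is almost increasing and $b_{2n}/b_n$ is bounded.

\noindent{\rm(b)} Let $0<\alpha<2$. There is $b'\asymp b$ with $\Sigma_\alpha\in\SF(b')$ if and only if $(G_\alpha)$ holds or $b$ is comparable to a member of $\RV_1$.}

\pf {\bf Necessity.} This is contained in Lemma 4 and Theorem 2.

\noindent{\bf Sufficiency.} The conditions in (a) imply \eqref{poly}, hence $(G_\alpha)$ for small $\alpha$. Example 2 covers $\RV_1$. So it suffices to construct $b'$ under $(G_\alpha)$, with $\alpha<2$.

{\em Step 1: regularization.} Put $\kappa:=1/\alpha-1/2$ and $f(k):=\max_{i\le k}\log_2r_{2^i}$. Then $r_n\asymp2^{f(k)}$ for $2^k\le n\le2^{k+1}$. There is $C_1$ such that, for each $t\in\NN$,
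\[
f(k+t)-f(k)\le\kappa t+C_1
\]
for all large $k$, and for all $k$ when $t=1$. Cut $[0,\infty)$ into blocks with integer endpoints. Let their lengths tend to infinity so slowly that this inequality holds whenever $k$ and $k+t$ lie in the same closed block. Let $\epsilon_k$ be $C_1$ divided by the length of the block containing $[k,k+1]$. Any interval consists of full blocks and at most two partial ones, so
\[
f(k)-f(i)\le2C_1+\sum_{i\le t<k}(\kappa+\epsilon_t)\qquad(i\le k).
\]
Hence
\[
\tilde f(k):=\min_{i\le k}\Big\{f(i)+\sum_{i\le t<k}(\kappa+\epsilon_t)\Big\}
\]
lies between $f-2C_1$ and $f$. Moreover $\tilde f(k+1)=\min\{f(k+1),\tilde f(k)+\kappa+\epsilon_k\}$, so the increments of $\tilde f$ lie in $[0,\kappa+\epsilon_k]$. Linear interpolation gives a Lipschitz function $u$ with
\[
b_n\asymp e^{u(\log n)},\qquad1/2\le u'(s)\le1/\alpha+o(1).
\]
Put $w(s):=\int_0^s(\alpha u'-1)^+$, and let $\ell$ be as in Example 2. Define $c$ on $[1,\infty)$ by $c(t\ell(t))=e^{u(\log t)}$. The derivative of $\log c$ with respect to the logarithm of its argument is $u'/(1+w')=\min(u',1/\alpha)$. Thus $c(t)/\sqrt t$ is nondecreasing, $c(t)^\alpha/t$ is nonincreasing, and $b_n\asymp c(n\ell(n))$.

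{\em Step 2: a stable sequence with scale comparable to $c$.} Define $\varphi(t^{1-\alpha/2}):=c(t)^\alpha t^{-\alpha/2}$ for $t\ge1$, and $\varphi(z):=z\varphi(1)$ for $z\le1$. Then \eqref{concave} applies. The majorant is linear on $[0,1]$, so $M$ is carried by $[1,\infty)$. A change of variables gives a measure $M'$ with
\[
c(t)^\alpha\asymp At+\int_{[1,\infty)}\min\{t/v,(t/v)^{\alpha/2}\}\,M'(dv)\qquad(t\ge1).
\]
In particular $a:=\int v^{-1}M'(dv)<\infty$. If $a=0$, put $Y=0$. Otherwise draw $v$ from $M'(dv)/(av)$. Given $v$, let the $Y_i$ be i.i.d., equal to each of $\pm(av)^{1/\alpha}$ with probability $1/(2v)$, and to $0$ otherwise.

A binomial r.v. $B_{n,v}$ with parameters $n$ and $1/v$ satisfies $EB_{n,v}^{\alpha/2}\asymp\min\{n/v,(n/v)^{\alpha/2}\}$, uniformly in $n$ and $v$. By Khintchine's inequality,
\[
E|S_n(Y)|^\alpha\asymp\int EB_{n,v}^{\alpha/2}\,M'(dv).
\]
Take the $\alpha$-stable sequence associated with $Y$ in Example 1, and add $A^{1/\alpha}$ times an independent i.i.d. sequence of law $\Sigma_\alpha$. The result $V$ is exchangeable, and $S_n(V)/c_n'$ has law $\Sigma_\alpha$, where
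\[
c_n':=(An+E|S_n(Y)|^\alpha)^{1/\alpha}\asymp c(n).
\]

{\em Step 3: time change.} Take $\xi$ as in \eqref{relstab}, with nonnegative integer values and independent of $V$. Put $\tau_n:=S_n(\xi)$ and $X_n:=S_{\tau_n}(V)-S_{\tau_{n-1}}(V)$. The sequence $X$ is conditionally i.i.d., and $S_n(X)=S_{\tau_n}(V)$. Put $b_n':=c'_{[n\ell(n)]}\asymp b_n$. By \eqref{cont} applied to $c'$, we have $c'_{\tau_n}/b_n'\toP1$. Hence $S_n(X)/b_n'$ converges in law to $\Sigma_\alpha$. $\blacksquare$

\head{Remark 1.} Theorem 2 of \cite{FLR2} implies that, under \eqref{conv}, every tangent is a power on $\NN$. This is not so. Let the graph of $\log b_n$ against $\log n$ consist of segments with slopes alternately $1/2$ and $1$, and with lengths tending to infinity. By Theorem 3, some $b'\asymp b$ is norming for the Cauchy law. Fix $M$, and take a tangent of $b'$ along the points that precede by a factor $M$ the passages from slope $1/2$ to slope $1$. Then $\beta(M)\asymp M^{1/2}$ and $\beta(M^2)\asymp M^{3/2}$, with constants independent of $M$. For large $M$ this is not a power. The gap in \cite{FLR2} is at formula (12) there, where an equality of expectations is turned into an almost sure identity. $\blacksquare$

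\vspace{0.2cm}
We turn to problem (II). Tails are compared on $[1,\infty)$.

\head{Theorem 4.} {\em Let $F$ be nondegenerate with $\ind F\notin\{1,2\}$. The following are equivalent.

\noindent{\rm(i)} There are $b'\asymp b$ and a law $F'$ with $\overline{F'}\asymp\bar F$ such that $b'$ is norming for $F'$.

\noindent{\rm(ii)} Either $b$ is comparable to a member of $\RV_1$, or $(T_\alpha)$ and $(G_\alpha)$ hold for a common $\alpha\in(0,2)$.

\noindent The implication from {\rm(ii)} to {\rm(i)} also holds when $\ind F=1$.}

\pf {\bf Sufficiency.} Example 2 covers the first alternative. In the second, Theorem 3 gives $b'\asymp b$ with $\Sigma_\alpha\in\SF(b')$. By $(T_\alpha)$, \eqref{concave} applies to $\varphi(z):=\bar F(z^{-1/\alpha})$. As $\varphi$ is bounded, $A=0$ and $M$ is finite. Let $W>0$ be such that $W^{-\alpha}$ has law proportional to $M$, and let $\zeta$ be independent with law $\Sigma_\alpha$. Since $P(|\zeta|>x)\asymp\min(1,x^{-\alpha})$,
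\[
P(|W\zeta|>x)\asymp E\min(1,W^\alpha x^{-\alpha})\asymp\bar F(x).
\]
The law $F'$ of $W\zeta$ belongs to $\SF(b')$.

\noindent{\bf Necessity.} The conditions are insensitive to bounded factors. So we may assume that $b$ is norming for $F$ and $b\notin\RV_1$. Put $\alpha:=\ind F$. If $\alpha=0$, then (ii) follows from \eqref{poly}. Otherwise \eqref{four} holds. If $\limsup_nb_{Mn}/b_n<M^{1/\alpha}$ for some $M\in\NN$, iteration gives $(G_{\alpha'})$ for some $\alpha'\in(\alpha,2)$, and $(T_{\alpha'})$ holds as well. So assume that there is no such $M$. We prove $(T_\alpha)$.

For each $M$ choose $n=n(M)\ge M$ such that $b_{Mn}\ge\frac12M^{1/\alpha}b_n$ and $b_{kn}\le5k^{1/\alpha}b_n$ for all $k\le M$. Let $\beta$ be a tangent along a subsequence of $Mn(M)$. By \eqref{cont} and \eqref{four},
\begin{equation}\label{beta}
\beta(t)\le10\,t^{1/\alpha}\quad(0<t\le1),\qquad\beta(1/m)\ge\tfrac14m^{-1/\alpha}\quad(m\in\NN).
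\end{equation}
Suppose that $(T_\alpha)$ fails, and take $G_k,G,\lambda_k$ from Lemma 6 with $q=\alpha$. Let $\pi_k$, with L\'evy measure $\nu_k$, realize \eqref{tangent} for $\beta$ and $G_k$. Fix $\epsilon>0$ and put $t_k:=(\epsilon/(10\lambda_k))^\alpha$. By \eqref{jump} and \eqref{beta},
\[
\frac{t_k}4E\big(1-e^{-2\bar\nu_k(2\epsilon)}\big)\le\bar G_k(\epsilon/\beta(t_k))\le\bar G_k(\lambda_k)=o(t_k).
\]
So $\bar\nu_k(2\epsilon)\toP0$ for every $\epsilon$. Since $E\pi_k=G_k$, a subsequence of $(\pi_k)$ converges in law. Its limit is a.s. infinitely divisible with zero L\'evy measure, hence normal with some random mean $\gamma$ and variance $\sigma^2\ge0$. Passing to the limit in \eqref{tangent} gives
\[
t\gamma+\sqrt t\,\sigma N\eqd\beta(t)U\qquad(t>0),
\]
where $U$ has law $G$. Divide by $\sqrt t$ and let $t\downarrow0$. Since $\alpha<2$, we get $\sigma=0$. As $G$ is nondegenerate, it follows that $\beta(t)=t$. This contradicts \eqref{beta}, because $\alpha\ne1$. $\blacksquare$

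\head{4. A convergence criterion for a single sequence.} We return to a fixed exchangeable sequence $X$ and fixed constants $a_n,b_n$, with $\gamma_n$ and $\sigma_n^2$ as in Section 2. The two alternatives below are those of \cite[Theorem 9]{FLR2}. There, \eqref{negl} is assumed. Here it follows from the form of the limit.

\head{Theorem 5.} {\em Let $F$ be a nondegenerate law in the domain of partial attraction of the normal law, with $\liminf_{x\to\infty}x\bar F(x)=0$. Then \eqref{conv} holds if and only if \eqref{negl} holds together with one of the following conditions.

\noindent{\rm(A)} $\sigma_n^2\toP0$, and $\gamma_n$ converges in law to $F$.

\noindent{\rm(B)} $F$ is the law of $\gamma+\sigma N$ for a constant $\gamma$ and a r.v. $\sigma\ge0$, and $\gamma_n\toP\gamma$, $\sigma_n^2\tod\sigma^2$.

\noindent In case {\rm(A)}, $b\in\RV_1$. In case {\rm(B)}, $b\in\RV_{1/2}$.}

\pf {\bf Necessity.} By Lemma 1 and Theorem 2, $b\in\RV_H$ with $H=1/2$ or $H=1$. Take any subsequence $(n')$ and any $\pi$ as in Lemma 2. Comparison with \eqref{conv} at the times $[n't]$ gives constants $a(t)$, with $a(1)=0$, such that
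\begin{equation}\label{self}
Z_t\eqd t^HT+a(t)\qquad(t>0).
\end{equation}

Let $H=1/2$, and let $\phi$ be the c.f. of $F$. By \eqref{self} and \eqref{small}, $|\phi(u)|=Ee^{-\sigma^2u^2/2}$. On the other hand $F=E\pi$, so
\[
|\phi(u)|\le E\exp\Big(-\frac{\sigma^2u^2}2-\int(1-\cos ux)\,\nu(dx)\Big)\qquad(u\in\RR).
\]
Hence $\nu=0$ a.s. If $\gamma$ is the mean of $\pi$, we now have $|Ee^{iu\gamma-\sigma^2u^2/2}|=Ee^{-\sigma^2u^2/2}$ for all $u$. This forces $\gamma$ to be constant. It is the center of symmetry of $F$, and the law of $\sigma^2$ is determined by $|\phi|$. Neither depends on $(n')$, so Lemma 2 gives \eqref{negl} and (B) along the whole sequence.

Let $H=1$. By \eqref{self} and \eqref{small}, $\sigma N$ is degenerate, so $\sigma=0$. Also $a(t)\to0$ as $t\downarrow0$, because $Z_t\toP0$. For small $t$, \eqref{jump} therefore gives
\[
\tfrac14E\big(1-e^{-2\bar\nu(4\epsilon)}\big)\le t^{-1}P(|Z_t|>2\epsilon)\le t^{-1}\bar F(\epsilon/t).
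\]
The right side has lower limit $0$, so $\nu=0$ a.s. Thus $\pi=\delta_\gamma$, where $\gamma$ has law $F$. Lemma 2 gives \eqref{negl} and (A).

\noindent{\bf Sufficiency.} In both cases $(\gamma_n,\sigma_n^2)$ converges in law to a pair $(\gamma,\sigma^2)$ such that $\gamma+\sigma N$ has law $F$. Consider the vector formed by $p^*$, $\gamma_n$, $\sigma_n^2$ and the left sides of \eqref{negl} for rational $\epsilon$. Every subsequence has a further subsequence along which it converges in law. For a.s. convergent versions, the classical normal convergence criterion shows that the conditional law of the left side of \eqref{conv} tends to the normal law with parameters $(\gamma,\sigma^2)$. Taking expectations gives \eqref{conv}.

Since $F$ is nondegenerate, (A) and (B) exclude each other. The last assertion therefore follows from the proof of necessity. $\blacksquare$

\head{Remark 2.} The hypotheses hold for every law in the domain of attraction of the normal law. They depend only on the order of $\bar F$, and as conditions of that kind neither can be weakened.

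Suppose that $F$ is outside the domain of partial attraction of the normal law. Then $(T_\alpha)$ holds for some $\alpha<2$. The law $F'$ of $W\zeta$ in the proof of Theorem 4 has a tail comparable to $\bar F$. Choose $b$ satisfying $(G_\alpha)$ such that $\log b_n/\log n$ has no limit. Then some $b'\asymp b$ is norming for $F'$, and $b'$ is not regularly varying. Moreover \eqref{negl} fails for $X_i=W\zeta_i$ and $b_n=n^{1/\alpha}$, where the $\zeta_i$ are i.i.d. with law $\Sigma_\alpha$, although the limit is again $F'$.

Suppose instead that $\liminf x\bar F(x)>0$. With probability $1/2$ let all the $X_i$ equal $T$, and with probability $1/2$ let them be i.i.d. Cauchy. Then $S_n(X)/n$ has law $(F+\Sigma_1)/2$, whose tail is comparable to $\bar F$, and \eqref{negl} fails. $\blacksquare$

\head{5. Final remarks.} Three questions are left open. First, for limits of index $0$, such as laws with slowly varying tails, we have determined the norming sequences only up to bounded factors. We do not know whether each of them is itself norming for some $\Sigma_\alpha$. Second, when $\ind F=1$, the proof of necessity in Theorem 4 covers every case but one: $(T_1)$ fails and $\limsup_nb_{mn}/b_n\ge m$ for all $m$. There the jumps and the conditional drift act on the same scale. Third, outside the class of Theorem 5 we have described which constants can occur, but not which individual sequences $X$ converge. By Remarks 1 and 2, a criterion covering all limits can presuppose neither regular variation nor negligibility of the largest summand.

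\end{document}
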